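# Worst-case rate of the Gauss–Seidel splitting of normal and tangential contact stresses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kučera (2007) solves 3D contact problems with given friction by minimizing alternately in the normal and in the tangential stresses, and his experiment gains about one digit per sweep. We ask what rate can be guaranteed for a homogeneous isotropic body with a flat contact zone and Poisson's ratio $0\le\nu<1/2$. Consider bodies without overhangs that are clamped on vertical walls, on the whole upper surface, or on both. Before discretization, the worst contraction factor over these bodies lies between $3/4+\nu^2/80$ and $3/4+\nu^2/(2-2\nu)$. It therefore equals $3/4$ exactly when $\nu=0$. The factor is at least $4/\pi^2$ whenever the contact zone meets a free face at a right angle, and it tends to one for slender oblique prisms. All lower bounds persist in the limit of mesh refinement. For right prisms divided into equal layers of finite elements, we also prove an upper bound independent of the shape and the mesh.

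*Keywords:* Separable quadratic constraints; Gauss–Seidel method; Contact problem; Given friction; Convergence rate; Lower bound

*Mathematics Subject Classification:* 65K05, 90C25, 74M10

## 1. Introduction

The dual form of a discretized 3D contact problem with given isotropic friction is

$$\min\ \tfrac12\lambda^\top Q\lambda-\lambda^\top h\quad\text{s.t.}\quad \lambda_{n,i}\ge0,\quad |\lambda_{t,i}|\le g_i,\quad i=1,\dots,m. \tag{1}$$

Here $Q$ is symmetric positive definite, and $\lambda_{n,i}\in\mathbb R$ and $\lambda_{t,i}\in\mathbb R^2$ are the normal and tangential stresses at the $i$th contact node. Kučera [1] designed an active set algorithm for the separable quadratic constraints. He applied it to (1) inside the Gauss–Seidel loop

$$\lambda_n^{(k)}=\operatorname{argmin}\{\tfrac12\lambda_n^\top Q_{nn}\lambda_n-\lambda_n^\top(h_n-Q_{nt}\lambda_t^{(k-1)}):\ \lambda_{n,i}\ge0\},\tag{2}$$

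$$\lambda_t^{(k)}=\operatorname{argmin}\{\tfrac12\lambda_t^\top Q_{tt}\lambda_t-\lambda_t^\top(h_t-Q_{nt}^\top\lambda_n^{(k)}):\ |\lambda_{t,i}|\le g_i\}.\tag{3}$$

The efficiency of this method depends on the number of sweeps. In Table 5 of [1], the increments shrink roughly tenfold per sweep, but no rate is proved. Our aim is to find out how good a proved rate can be. We assume that (2) and (3) are solved exactly, so the answer does not depend on the inner solvers.

Alternation between a normal and a tangential problem goes back to Panagiotopoulos [2]; see also [3]. The general theory of alternating minimization gives a linear rate in terms of the spectrum of $Q$ and of its diagonal blocks [4]. This estimate deteriorates under mesh refinement. The theory in general norms [5] can avoid the deterioration, but it then involves the Korn and trace constants of the body. Korn's constant also enters the related splitting by displacement components [6], and it is unbounded over thin bodies.

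An explicit answer is classical for a half-plane. There the coupling is measured by Dundurs' constant $(1-2\nu)/(2-2\nu)$ [7], whose square is about $0.08$ for $\nu=0.3$. This might suggest that one digit per sweep is the rule.

We show that it is not. The worst-case factor per sweep is a number $\rho$ determined by the body and the displacement space. Let $\rho^*(\nu)$ be its supremum, before discretization, over the *upright* bodies of section 2. These have no overhangs and are clamped on vertical walls, on the whole upper surface, or on both. Our main result is

$$\frac34+\frac{\nu^2}{80}\ \le\ \rho^*(\nu)\ \le\ \frac34+\frac{\nu^2}{2(1-\nu)},\qquad 0\le\nu<\frac12. \tag{4}$$

Bricks suffice for the lower bound. For $\nu=0.3$, the worst case thus costs between 8 and 11.3 sweeps per digit, with no restriction on slenderness. We know of no earlier shape-independent bound for this loop. The later algorithms [8, 9] treat general separable constraints without splitting, and our bounds do not concern them.

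The upper bound uses a vertical dilation of the displacement. The same map occurs in Nitsche's proof of Korn's inequality [10], and we differentiate it in the manner of Rellich's identity [11]. The lower bounds pair a displacement with an equilibrated stress, as in Morgenstern's derivation of plate theory [12].

Section 2 identifies the contraction factor. Section 3 derives the basic inequality, and section 4 turns it into upper bounds. Finite elements are treated in section 5. Section 6 contains the lower bounds and completes the proof of (4).

## 2. Notations and preliminaries

Points are written as $(x,z)$ with $x=(\xi,y)\in\mathbb R^2$. The body is a bounded Lipschitz domain $D\subset\{z>0\}$. It is clamped on a part $\Gamma_u$ of its boundary of positive area. The contact zone $\Gamma_c$ is a non-empty open subset of the plane $z=0$ contained in $\partial D\setminus\Gamma_u$. The rest of the boundary is free.

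A displacement $v=(u,w)$ has a horizontal part $u$ and a vertical part $w$. Let
$$V=\{v\in H^1(D)^3: v=0\text{ on }\Gamma_u\}.$$
Young's modulus does not affect the rate, so we set it equal to one. Throughout, $0\le\nu<1/2$. With $\varepsilon(v)$ the symmetric gradient, put

$$W(\varepsilon,\varepsilon')=\frac1{1+\nu}\Big(\varepsilon:\varepsilon'+\frac{\nu}{1-2\nu}\operatorname{tr}\varepsilon\operatorname{tr}\varepsilon'\Big),\qquad a(v,v')=\int_DW(\varepsilon(v),\varepsilon(v')).$$

We write $W(\varepsilon)=W(\varepsilon,\varepsilon)$. The dual quadratic form on stresses is $W^*(\sigma)=(1+\nu)|\sigma|^2-\nu(\operatorname{tr}\sigma)^2$.

Normal and tangential *loads* are the functionals

$$\lambda_n(v)=\int_{\Gamma_c}\lambda_nw,\qquad \lambda_t(v)=\int_{\Gamma_c}\lambda_t\cdot u$$

with square integrable densities. Let $U$ be a closed subspace of $V$. A load $\lambda=\lambda_n+\lambda_t$ produces the displacement $v_\lambda\in U$ satisfying $a(v_\lambda,v)=\lambda(v)$ for all $v\in U$. We set $(\lambda,\lambda')=a(v_\lambda,v_{\lambda'})$ and $\|\lambda\|^2=(\lambda,\lambda)$, and define

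$$\rho(U)=\sup\frac{(\lambda_n,\lambda_t)^2}{\|\lambda_n\|^2\|\lambda_t\|^2}.$$

The supremum is taken over normal and tangential loads of non-zero norm.

Suppose that $U$ is a nodal finite element space and $\Gamma_c$ is a union of element faces. The loads then give the same functionals on $U$ as forces at the unclamped contact nodes. The matrix $Q$ in (1) is the Gram matrix of the unit nodal forces. Hence $\|\lambda\|^2=\lambda^\top Q\lambda$, and $\rho(U)$ is the largest eigenvalue of
$$T=Q_{tt}^{-1}Q_{nt}^\top Q_{nn}^{-1}Q_{nt}.$$
A standard argument shows that this number is the exact worst-case factor of the constrained loop.

**LEMMA 2.1** *Let $\bar\lambda$ solve (1) and let $\rho=\rho(U)$. For all $h$, $g_i\ge0$ and $\lambda_t^{(0)}$, the iterates (2), (3) satisfy*

$$\|\lambda_n^{(k)}-\bar\lambda_n\|\le\sqrt\rho\,\|\lambda_t^{(k-1)}-\bar\lambda_t\|,\qquad \|\lambda_t^{(k)}-\bar\lambda_t\|\le\rho^k\|\lambda_t^{(0)}-\bar\lambda_t\|.$$

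*For any positive $g_i$ there is an $h$ such that $\bar\lambda_t\ne0$ and, with $\lambda_t^{(0)}=0$, the second estimate is an equality for every $k$.*

*Proof* Let $E^{(k)}=\lambda^{(k)}-\bar\lambda$. Adding the variational inequalities for $\lambda_n^{(k)}$ and $\bar\lambda_n$ gives
$$\|E_n^{(k)}\|^2\le-(E_n^{(k)},E_t^{(k-1)})\le\sqrt\rho\,\|E_n^{(k)}\|\,\|E_t^{(k-1)}\|.$$
In the same way, $\|E_t^{(k)}\|\le\sqrt\rho\,\|E_n^{(k)}\|$. Both estimates follow.

For equality, let $\bar\lambda_n=(1,\dots,1)^\top$, let $\bar\lambda_t$ be an eigenvector of $T$ for $\rho$, and put $h=Q\bar\lambda$. Without constraints, the iterates are
$$\lambda_t^{(k)}=(1-\rho^k)\bar\lambda_t,\qquad \lambda_n^{(k)}=\bar\lambda_n+\rho^{k-1}Q_{nn}^{-1}Q_{nt}\bar\lambda_t.$$
If $\bar\lambda_t$ is small, they are all feasible and so coincide with the constrained iterates. ■

The proof of the two estimates applies equally to the undiscretized loop, posed in the completions of the load spaces. The next lemma carries lower bounds from $V$ to finite elements.

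**LEMMA 2.2** *Let $U_k\subset V$ be closed subspaces such that $\operatorname{dist}(v,U_k)\to0$ for every $v\in V$. Then $\liminf\rho(U_k)\ge\rho(V)$.*

*Proof* Fix $\lambda_n$ and $\lambda_t$. Their Galerkin displacements converge in $V$, and so the quotient in the definition of $\rho$ converges. ■

We shall estimate angles by means of the following elementary fact.

**LEMMA 2.3** *Let $X,Y$ be subspaces of a space with a semi-definite inner product, and let $\kappa\ge1$. The following are equivalent:*

*(i) $(p,q)^2\le(1-\kappa^{-2})\|p\|^2\|q\|^2$ for all $p\in X$, $q\in Y$;*

*(ii) $\|p\|^2-\|q\|^2\le\kappa\|p+q\|^2$ for all $p\in X$, $q\in Y$.*

*In particular, $X$ and $Y$ may be interchanged in (ii).*

*Proof* Statement (ii) reads $(\kappa-1)\|p\|^2+2\kappa(p,q)+(\kappa+1)\|q\|^2\ge0$. Since $p$ and $q$ can be scaled independently, it is equivalent to the discriminant condition (i). ■

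We call the body *upright* if
$$D=\{(x,z):x\in\omega,\ 0<z<H(x)\},$$
where $\omega$ is a bounded Lipschitz domain and $H$ is a positive Lipschitz function on $\omega$, and if $\Gamma_u$ consists of

- the vertical wall above a relatively open, possibly empty, set $\Sigma\subset\partial\omega$, and
- either the whole *roof* $z=H(x)$ or none of it.

The contact zone may be any open part of the base. We set $\iota=1$ for a free roof and $\iota=-1$ for a clamped roof. Finally, $\rho^*(\nu)$ is the supremum of $\rho(V)$ over all upright bodies.

## 3. Properties of the vertical dilation

Split a symmetric $3\times3$ matrix as $\varepsilon=e+\gamma+d$. Here $e$ retains the horizontal $2\times2$ block, $d$ retains the entry $\varepsilon_{33}$, and $\gamma$ retains the remaining shear entries. The part $\gamma$ is $W$-orthogonal to the other two. Define

$$\theta^2=\frac{2\nu^2}{1-\nu}<1,\qquad \kappa_0=\frac2{\sqrt{1-\theta^2}}\ge2.$$

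**LEMMA 3.1** *For all $e$ and $d$,*
$$2|W(d)-W(e)|\le\kappa_0W(e+d),\qquad W(e+d)\ge4\kappa_0^{-2}W(e).$$

*Proof* Put $r=\nu/(1-2\nu)$. Then
$$(1+\nu)W(e)\ge(\tfrac12+r)(\operatorname{tr}e)^2,\qquad (1+\nu)W(d)=(1+r)(\operatorname{tr}d)^2,$$
and $(1+\nu)W(e,d)=r\operatorname{tr}e\operatorname{tr}d$. Since $r^2=\theta^2(\frac12+r)(1+r)$, we get $W(e,d)^2\le\theta^2W(e)W(d)$. Lemma 2.3 gives the first claim. Completing the square gives $W(e+d)\ge(1-\theta^2)W(e)$, which is the second. ■

The next lemma compares the imbalance between the two loads with the imbalance between vertical and horizontal strain. The factor 2 in it is the origin of the constant $3/4$.

**LEMMA 3.2** *Let the body be upright and let $U=V$. For a load $\lambda=\lambda_n+\lambda_t$, write $\varepsilon(v_\lambda)=e+\gamma+d$. Then*

$$\iota\big(\|\lambda_n\|^2-\|\lambda_t\|^2\big)\ge2\iota\int_D\big(W(d)-W(e)\big).\tag5$$

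*Proof* Write $v=v_\lambda=(u,w)$ and set
$$v_s(x,z)=\big(u(x,sz),\ s\,w(x,sz)\big).$$
For a free roof, take $0<s\le1$. For a clamped roof, extend $v$ by zero above the roof and take $s\ge1$. In both cases $v_s\in V$.

The strain of $v_s$ at $(x,z)$ is $e+s\gamma+s^2d$, evaluated at $(x,sz)$. A change of variables therefore gives
$$a(v_s,v_s)\le F(s):=\frac1s\int_DW(e+s\gamma+s^2d),\qquad F(1)=a(v,v).$$
On the base, $v_s-v=(0,(s-1)w)$. Hence $a(v,v_s-v)=(s-1)\lambda_n(v)$, and
$$0\le a(v_s-v,v_s-v)\le F(s)-F(1)-2(s-1)\lambda_n(v).$$
Divide by $|s-1|$ and let $s\to1$ from the admissible side. This gives $\iota(2\lambda_n(v)-F'(1))\ge0$.

Since $\gamma+2d=\varepsilon+(d-e)$ and $W(\varepsilon,d-e)=W(d)-W(e)$, we have
$$F'(1)=\int_D\big(2W(\varepsilon,\gamma+2d)-W(\varepsilon)\big)=a(v,v)+2\int_D\big(W(d)-W(e)\big).$$
It remains to note that
$$2\lambda_n(v)-a(v,v)=(\lambda_n-\lambda_t,\lambda_n+\lambda_t)=\|\lambda_n\|^2-\|\lambda_t\|^2.\qquad■$$

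## 4. Convergence rate

**THEOREM 4.1** *Every upright body satisfies*
$$\rho(V)\le1-\kappa_0^{-2}=\frac34+\frac{\nu^2}{2(1-\nu)}.$$

*Proof* Lemmas 3.1 and 3.2 give
$$\iota\big(\|\lambda_t\|^2-\|\lambda_n\|^2\big)\le\kappa_0\int_DW(e+d)\le\kappa_0\|\lambda_n+\lambda_t\|^2.$$
Apply Lemma 2.3. ■

This bound tends to one as $\nu\to1/2$. For the following class, which includes bricks clamped on one side, the factor stays away from one.

**THEOREM 4.2** *There is an absolute constant $\rho_0<1$ with the following property. Let an upright body have a free roof, and let $\Gamma_u$ lie in a vertical plane that has $D$ on one side. Then $\rho(V)\le\rho_0$ for all $0\le\nu<1/2$.*

*Proof* Let $\varepsilon=\varepsilon(v_\lambda)$ and $p=\nu\operatorname{tr}\varepsilon/(1-2\nu)$. Choose a cube $C\supset D$ with $|C|\ge2|D|$, one face in $z=0$ and one face in the plane of $\Gamma_u$. Extend $p$ by a constant so that it has zero mean on $C$. This at most doubles its squared $L^2$ norm.

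The divergence maps $H_0^1(C)^3$ onto the $L^2$ functions of zero mean and has a bounded right inverse [13]. By scaling, the bound is the same for all cubes. Hence there is $\phi\in H_0^1(C)^3$ with
$$\operatorname{div}\phi=p\ \text{ in }D,\qquad \|\nabla\phi\|_{L^2}\le K\|p\|_{L^2(D)},$$
where $K$ is absolute.

The restriction of $\phi$ belongs to $V$ and vanishes on the base. Thus $a(v_\lambda,\phi)=0$, which implies $\|p\|_{L^2(D)}\le K\|\varepsilon\|_{L^2(D)}$. Therefore
$$\int_D\big(W(e)-W(d)\big)=\frac1{1+\nu}\int_D\big(|e|^2-|d|^2+p\operatorname{tr}(e-d)\big)\le(1+\sqrt3K)\|\lambda\|^2.$$
Now use (5) and Lemma 2.3 with $\kappa=2(1+\sqrt3K)$. ■

## 5. Finite elements

Finite element spaces are in general not invariant under the dilation, so they need a separate argument.

Consider an upright prism $D=\omega\times(0,H)$, cut into $\ell$ layers of equal thickness $\tau$. Let $X\subset H^1(\omega)$ be any finite-dimensional space of functions vanishing on $\Sigma$. Let $U$ consist of the fields in $V$ that are affine in $z$ in each layer and have components in $X$ on each plane $z=j\tau$. This covers trilinear bricks and six-node prisms with exact integration. Nothing is assumed about the horizontal mesh or the aspect ratios.

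**THEOREM 5.1** *Every such space satisfies*
$$\rho(U)\le1-(\kappa_0+1)^{-2}.$$
*If the roof is free, then also*
$$\rho(U)\le1-\Big(\kappa_0+\frac{\kappa_0^2+12}{\ell}\Big)^{-2}.$$

The first bound equals $8/9$ for $\nu=0$ and is below $0.91$ for $\nu\le0.3$. The second tends to the bound of Theorem 4.1 as $\ell\to\infty$.

*Proof* We first construct a discrete substitute for $z\,\partial_z$. Choose numbers $0=c_0\le c_1\le\dots\le c_\ell=\ell$ and put
$$\alpha_j=\frac{j-\iota c_j}2,\qquad\beta_j=\frac{j+\iota c_j}2,\qquad\delta_j=c_{j+1}-c_j.$$
For nodal values $\psi_0,\dots,\psi_\ell$, extended by zero, write $\Delta\psi_j=\psi_{j+1}-\psi_j$ and $\bar\psi_j=(\psi_j+\psi_{j+1})/2$. Layer values $f_0,\dots,f_{\ell-1}$ are also extended by zero. Define
$$(N\psi)_j=\alpha_j\Delta\psi_j+\beta_j\Delta\psi_{j-1},\qquad (Mf)_j=\alpha_{j+1}(f_{j+1}-f_j)+\beta_j(f_j-f_{j-1}).$$

We have $(N\psi)_0=0$. For a free roof, $\alpha_\ell=0$. For a clamped roof, $\beta_\ell=0$ and $\psi_\ell=0$, so that $(N\psi)_\ell=0$. In both cases, substitution shows that for $0\le j<\ell$,

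$$\Delta(N\psi)_j=((M+1)\Delta\psi)_j,\qquad \overline{(N\psi)}_j=(M\bar\psi)_j+\tfrac12\iota\delta_j\Delta\psi_j.\tag6$$

For matrix-valued $f_j$, the identity $2W(p-q,p)=W(p)-W(q)+W(p-q)$ and summation by parts give

$$\sum_{j=0}^{\ell-1}W\big(((2M+1)f)_j,f_j\big)=\iota\sum_{j=1}^{\ell}c_jW(f_j-f_{j-1}).\tag7$$

Now let $v=v_\lambda=(u,w)\in U$ and set
$$\tilde v=(2Nu-u,\ 2Nw+w)\in U.$$
Its trace on the base is $(-u,w)$. Hence $a(v,\tilde v)=\|\lambda_n\|^2-\|\lambda_t\|^2$. By Lemma 2.3, it suffices to prove

$$\iota a(v,\tilde v)+\kappa a(v,v)\ge0,\qquad\kappa=\kappa_0+\eta,\tag8$$

for $\eta=1$ and, when the roof is free, for $\eta=(\kappa_0^2+12)/\ell$.

In the $j$th layer, use the local coordinate $t=z/\tau-j-\frac12$. The strain of $v$ is $S_j+tS_j'$, where $S_j=e_j+\gamma_j+d_j$ and $S'_j=e'_j+\gamma'_j$. These parts are as follows:

- $e_j$ and $e_j'$ are the horizontal strains of $\bar u_j$ and $\Delta u_j$;
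- $\gamma_j$ and $\gamma_j'$ are the shear strains formed from $\Delta u_j/\tau+\nabla\bar w_j$ and $\nabla(\Delta w_j)$;
- $d_j$ has the entry $\Delta w_j/\tau$.

Consequently,
$$a(v,v)=\tau\int_\omega\sum_{j=0}^{\ell-1}\big(W(S_j)+\tfrac1{12}W(S_j')\big).$$
By (6), the corresponding strains of $\tilde v$ are
$$\tilde S_j=((2M+1)S)_j+2(d_j-e_j)+\iota\delta_jS_j',\qquad \tilde S'_j=((2M+1)S')_j+2\gamma'_j.$$

Put $P_j=e_j+d_j$. By (7) and Lemma 3.1, the left side of (8) is at least
$$\tau\int_\omega\Big(R+\sum_{j=0}^{\ell-1}(A_j+B_j)\Big),$$
where

$$\begin{aligned}
R&=\sum_{j=1}^\ell c_j\big(W(S_j-S_{j-1})+\tfrac1{12}W(S_j'-S_{j-1}')\big)\ge0,\\
A_j&=\eta W(P_j)+\delta_jW(P_j,e_j')+\tfrac{\kappa}{12}W(e_j'),\\
B_j&=\kappa W(\gamma_j)+\delta_jW(\gamma_j,\gamma_j')+\tfrac{\kappa+2\iota}{12}W(\gamma_j').
\end{aligned}$$

For the first bound, take $c_j=j$ and $\eta=1$. Then $\delta_j=1$ and $\kappa\ge3$. Since $\eta\kappa\ge3$ and $\kappa(\kappa+2\iota)\ge3$, the forms $A_j$ and $B_j$ are non-negative. This proves (8).

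For the second bound, let $\iota=1$ and take $c_j=2j^2/(\ell+j)$. As a function of $j\in[0,\ell]$, it has slope at most $3/2$, and its square root has slope at most $\sqrt{2/\ell}$. Hence

$$\delta_j\le\frac32,\qquad \delta_j^2\le\frac2\ell\Big(2\sqrt{c_j}+\sqrt{\frac2\ell}\Big)^2\le\frac{16c_j}\ell+\frac8{\ell^2}.$$

Since $\kappa(\kappa+2)\ge8>3\delta_j^2$, we have $B_j\ge0$. Completing the square in $A_j$, with $\eta=(\kappa_0^2+12)/\ell$, gives

$$A_j\ge\Big(\frac16-\frac{\delta_j^2}{4\eta}\Big)W(e_j')\ge-\frac{4c_j}{\kappa_0^2+12}W(e_j').\tag9$$

For $1\le j<\ell$, we have $e_j-e_{j-1}=(e_j'+e_{j-1}')/2$. Lemma 3.1 and the Cauchy–Schwarz inequality then give
$$R\ge\sum_{j=1}^{\ell-1}c_j\Big(\frac{W(e_j'+e_{j-1}')}{\kappa_0^2}+\frac{W(e_j'-e'_{j-1})}{12}\Big)\ge\sum_{j=1}^{\ell-1}\frac{4c_j}{\kappa_0^2+12}W(e_j').$$
As $c_0=0$, this and (9) prove (8). ■

## 6. Lower bounds

In this section $\rho=\rho(V)$. By Lemmas 2.1 and 2.2, each lower bound below is realized, up to an arbitrarily small loss, by the loop (2), (3) started from zero on sufficiently fine meshes.

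**LEMMA 6.1** *Let $\sigma$ be a smooth symmetric field on $\bar D$ with zero traction on the free boundary, and let $\lambda_n+\lambda_t$ be its traction on $\Gamma_c$. Put $a^*(\sigma)=\int_DW^*(\sigma)$. Let $r_\sigma$ be the norm of the functional $v\mapsto\int_Dv\cdot\operatorname{div}\sigma$ on $(V,a)$. Then, for every $v\in V$,*

$$(1-\rho)\max\{\lambda_n(v)^2,\lambda_t(v)^2\}\le\big(\sqrt{a^*(\sigma)}+r_\sigma\big)^2a(v,v).$$

*Proof* Green's formula gives $\|\lambda_n+\lambda_t\|\le\sqrt{a^*(\sigma)}+r_\sigma$. The definition of $\rho$ gives
$$\|\lambda_n+\lambda_t\|^2\ge(1-\rho)\max\{\|\lambda_n\|^2,\|\lambda_t\|^2\}.$$
Finally, $\lambda_n(v)^2\le\|\lambda_n\|^2a(v,v)$, and likewise for $\lambda_t$. ■

For a symmetric $2\times2$ block $k$, the plane stress energy is
$$W_0(k)=\frac{(1-\nu)|k|^2+\nu(\operatorname{tr}k)^2}{1-\nu^2}.$$
It is the value of $W$ when $k$ is completed by the diagonal entry $-\nu\operatorname{tr}k/(1-\nu)$. The resulting stress $S$ is confined to the same block, and $S:k=W^*(S)=W_0(k)$. From now on, $\Delta$ denotes the Laplacian.

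### 6.1 Thin plates and thin walls

**THEOREM 6.2** *Let $D=\omega\times(0,t)$ be upright with a free roof, and keep $\omega$, $\Sigma$ and $\Gamma_c$ fixed. Then $\rho\ge3/4-O(t^2)$ as $t\to0$.*

*Proof* Take a non-zero $\psi\in C_c^\infty(\Gamma_c)$. Let $S$ be the plane stress belonging to $\nabla^2\psi$, and let $I=\int_\omega W_0(\nabla^2\psi)>0$. The displacement
$$u=\big(\tfrac23t-z\big)\nabla\psi,\qquad w=\psi+\frac{\nu}{2(1-\nu)}\big(z-\tfrac23t\big)^2\Delta\psi$$
has shear strains of order $t^2$, so $a(v,v)=It^3/9+O(t^5)$.

Let $\sigma$ have the horizontal block $S$, the shear entries $(t-z)\operatorname{div}S$, and the entry $\sigma_{33}=\frac12(t-z)^2\operatorname{div}\operatorname{div}S$. This field is divergence-free and has traction only on $\Gamma_c$. Moreover,
$$a^*(\sigma)=It+O(t^3),\qquad \lambda_t=-t\operatorname{div}S,\qquad\lambda_t(v)=\tfrac23It^2.$$
Lemma 6.1 gives $1-\rho\le1/4+O(t^2)$. ■

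For $\nu>0$, the value $3/4$ is exceeded by a wall of suitable width.

**THEOREM 6.3** *Let $D=(-t,t)\times(-b,b)\times(0,1)$ with $b^2=1/6$. Let only the roof be clamped, and let $\Gamma_c$ be the whole base. Then*
$$\liminf_{t\to0}\rho\ge\frac34+\frac{\nu^2}{80}.$$

*Proof* Brackets $\langle\cdot\rangle$ denote averages over $(y,z)\in(-b,b)\times(0,1)$. Put
$$\chi(z)=1-3z^2+2z^3,\qquad \zeta(z)=z-\tfrac34z^2-\tfrac14.$$
For $p\in\mathbb R$ and $f\in C_c^\infty(-b,b)$, define a deflection $\phi$ and a symmetric moment field $B$ by
$$\phi=\tfrac12(1-z)^2-\nu p\big(\tfrac12y^2-\tfrac16b^2\big)\chi,$$
$$B_{zz}=\zeta',\qquad B_{yy}=\nu f\zeta',\qquad B_{yz}=-\tfrac12\nu f'\zeta.$$
Then $\operatorname{div}\operatorname{div}B=0$, and $\phi$ and $\nabla\phi$ vanish at $z=1$.

Let $q(y,z)$ be smooth and vanish at $z=1$. Take the displacement
$$v=(\phi+\tfrac12\xi^2q,\ -\xi\phi_y,\ -\xi\phi_z).$$
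Let $\sigma$ have the $(y,z)$ block $-\xi B$, and let
$$(\sigma_{\xi y},\sigma_{\xi z})=\tfrac12(\xi^2-t^2)\operatorname{div}B,\qquad \sigma_{\xi\xi}=0.$$
This stress is divergence-free and has no traction on the four lateral faces. On the base, $\lambda_n=\xi$ and $w=\xi$. With $J=4bt^3/3$, we obtain
$$\lambda_n(v)=J,\qquad a^*(\sigma)=J\langle W^*(B)\rangle+O(t^5).$$

The strain of $v$ has the $(y,z)$ block $-\xi\nabla^2\phi$, the entry $\varepsilon_{\xi\xi}=\xi q$, and other entries of order $t^2$. Apply Lemma 6.1 and let $t\to0$. Then let $q$ tend to $\nu\Delta\phi/(1-\nu)$ in $L^2$. We get

$$\limsup_{t\to0}(1-\rho)\le\langle W_0(\nabla^2\phi)\rangle\,\langle W^*(B)\rangle.\tag{10}$$

By density, (10) holds for all $f\in H_0^1(-b,b)$. We take $f=r(1-y^2/b^2)$ with $r\in\mathbb R$.

The integrals over $(0,1)$ that we need are
$$\textstyle\int\chi=\frac12,\quad\int\chi^2=\frac{13}{35},\quad\int\chi'^2=\frac65,\quad\int\chi''^2=12,\quad\int\zeta'^2=\frac14,\quad\int\zeta^2=\frac1{120}.$$
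The function $\frac12y^2-\frac16b^2$ has mean zero and mean square $b^4/45$. It follows that
$$(1-\nu^2)\langle W_0(\nabla^2\phi)\rangle=1-\nu^2p+\nu^2p^2A,\qquad A=\tfrac{13}{35}+\tfrac1{135}+\tfrac2{15}(1-\nu),$$
$$4\langle W^*(B)\rangle=1-\tfrac43\nu^2r+\tfrac2{15}(5+\nu)\nu^2r^2.$$
The minima over $p$ and $r$ are $1-\nu^2P_1$ and $1-\nu^2P_2$, where
$$P_1=\frac1{4A},\qquad P_2=\frac{10}{3(5+\nu)}.$$

Both $P_1$ and $P_2$ are convex and monotone in $\nu\in[0,1/2]$. Their tangents at zero and their end values give
$$0.488+0.127\nu\le P_1\le0.562,\qquad0.666-0.134\nu\le P_2\le0.667.$$
Hence $P_1+P_2-\nu^2P_1P_2\ge1.15-0.094>1.05$. The right side of (10) is therefore at most
$$\frac{1-1.05\nu^2}{4(1-\nu^2)}\le\frac14-\frac{\nu^2}{80}.\qquad■$$

**COROLLARY 6.4** *The bounds (4) hold. In particular, $\rho^*(\nu)=3/4$ if and only if $\nu=0$. For $\nu=0$, the supremum of $\rho(U)$ over the prisms and spaces of section 5 with a free roof and $\ell$ layers tends to $3/4$ as $\ell\to\infty$.*

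*Proof* Theorems 4.1 and 6.3 give (4). In the last claim, the upper bound is Theorem 5.1. For the lower bound, apply Theorem 6.2 and Lemma 2.2 to trilinear elements on a thin brick clamped on one side. ■

### 6.2 Edges

The preceding examples are thin. The next bound needs only one edge, and it does not depend on $\nu$.

**THEOREM 6.5** *Suppose that, near some boundary point, $D$ coincides with a wedge of angle $0<\alpha<\pi$ that has one face in $\Gamma_c$ and the other face free. Then*
$$\rho\ge\frac{\sin^4\alpha}{\alpha^2-\sin^2\alpha\cos^2\alpha}.$$
*For a right angle, $\rho\ge4/\pi^2>0.4$.*

*Proof* Let the edge be the $y$ axis. Write $(\xi,z)=r\mathbf e$ with $\mathbf e=(\cos\vartheta,\sin\vartheta)$ and $0<\vartheta<\alpha$. Put
$$G=\int_0^\alpha\mathbf e\,\mathbf e^\top d\vartheta=\frac12\begin{pmatrix}\alpha+\sin\alpha\cos\alpha&\sin^2\alpha\\ \sin^2\alpha&\alpha-\sin\alpha\cos\alpha\end{pmatrix}.$$
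We first work per unit length of the edge.

We use the classical solution for a wedge loaded at its apex [14]. For $k\in\mathbb R^2$, its only non-zero stresses are $\sigma_{rr}=k\cdot\mathbf e/r$ and $\sigma_{yy}=\nu\sigma_{rr}$. Its energy density is $(1-\nu^2)(k\cdot\mathbf e)^2/r^2$. Its plane strain displacement has the form
$$v^k=(1-\nu^2)k\log r+\Psi^k(\vartheta)$$
with $\Psi^k$ smooth. An Airy function for it is $r\Phi(\vartheta)$, where $\Phi''+\Phi=k\cdot\mathbf e$ and $\Phi(\alpha)=\Phi'(\alpha)=0$.

Let $\delta$ be small and $L=\log(1/\delta)$. Multiply the Airy function by a smooth radial cut-off that equals one on $[\delta,1]$ and vanishes outside $[\delta/2,2]$. Let $\sigma$ be the resulting stress, with $\sigma_{yy}$ equal to $\nu$ times its in-plane trace. It is divergence-free and has no traction on the free face. Its traction on the base is supported in $[\delta/2,\delta]\cup[1,2]$. Equilibrium of the sector $r<\delta$ shows that the inner part has the resultant $-Gk$.

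For $l\in\mathbb R^2$, let $v$ equal the constant $-(1-\nu^2)Ll$ for $r\le\delta$, equal $v^l$ for $2\delta\le r\le1/2$, and vanish for $r\ge1$. Join these pieces by radial cut-offs. We take all inner cut-offs as fixed functions of $r/\delta$. By scale invariance, the transition zones of $\sigma$ and $v$ then carry bounded energy. Thus
$$a^*(\sigma)=(1-\nu^2)L\,k^\top Gk+O(1),\qquad a(v,v)=(1-\nu^2)L\,l^\top Gl+O(1),$$
$$\lambda_t(v)=(1-\nu^2)L\,(Gk)_1l_1.$$
Choose $k=(1,0)^\top$ and $l=G^{-1}k$. Then

$$\lim_{\delta\to0}\frac{a^*(\sigma)a(v,v)}{\lambda_t(v)^2}=\frac1{G_{11}(G^{-1})_{11}}=1-\frac{G_{12}^2}{G_{11}G_{22}}.\tag{11}$$

It remains to place these fields in $D$. Fix $\delta$ and a smooth function $\chi(y)$ of small support with $\int\chi^2=1$. For small $t$, use
$$\sigma_t=t^{-1}\chi(y)\,\sigma(\xi/t,z/t),\qquad v_t=\chi(y)\,v(\xi/t,z/t).$$
The stress energy and the work of the tangential load keep their planar values. The displacement energy changes by $O(t^2)$.

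The only divergence comes from $\partial_y\sigma_{t,yy}$. It is bounded in $L^2$ and supported in a set of volume $O(t^2)$. By Korn's inequality and the embedding $H^1(D)\subset L^6(D)$, we have $r_{\sigma_t}\to0$. Apply Lemma 6.1, let $t\to0$, and then use (11). ■

### 6.3 Overhangs

The upper bound in (4) fails without a restriction on the shape, even for convex bodies.

**THEOREM 6.6** *Let $\mathbf e=(1,0,1)/\sqrt2$ and*
$$D=\{p+s\mathbf e:\ p\in(0,1)^2\times\{0\},\ 0<s<L\}.$$
*Let only the upper face be clamped, and let $\Gamma_c$ be the base. Then $\rho\ge1-O(L^{-2})$ as $L\to\infty$, for each fixed $\nu$.*

*Proof* The constant stress $\sigma=\mathbf e\,\mathbf e^\top$ has no lateral traction. It satisfies $a^*(\sigma)=L/\sqrt2$ and $\lambda_t=(-1/2,0)$.

Put $\mathbf e'=(1,0,-1)/\sqrt2$, and let $s$ and $q$ be the Cartesian coordinates along $\mathbf e$ and $\mathbf e'$. With $\psi(s)=\max\{1-s/L,0\}^2$, take
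$$v=\psi(s)\mathbf e'-q\psi'(s)\mathbf e\in V.$$
Its strain is $-q\psi''\mathbf e\,\mathbf e^\top$, and $|q|\le1$ in $D$. Hence $a(v,v)=O(L^{-3})$. On the other hand, $\lambda_t(v)\to-1/(2\sqrt2)$. Lemma 6.1 gives the claim. ■

*Remark 1* Over-relaxation does not restore one digit per sweep. Near a solution with no active constraints, (2), (3) is the linear two-block Gauss–Seidel method. By Young's theory [15], its relaxed version has spectral radius at least
$$\frac{1-\sqrt{1-\rho(U)}}{1+\sqrt{1-\rho(U)}}$$
for every fixed relaxation parameter. This equals $1/3$ when $\rho(U)=3/4$.

## 7. Conclusions and comments

The gain of one digit per sweep seen in [1] cannot be turned into a guarantee. Whenever the contact zone meets a free face at a right angle, all sufficiently fine meshes admit data with a factor above $0.4$. Thin bricks bring the factor arbitrarily close to $3/4$, and beyond it when $\nu>0$.

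For upright bodies, this is nearly the worst that can happen. Before discretization, the supremum is exactly $3/4$ for $\nu=0$ and exceeds $3/4$ by an amount of exact order $\nu^2$ otherwise. For layered prisms, Theorem 5.1 bounds the number of sweeps per digit independently of the shape, the mesh, the loads and the friction bounds.

We have not determined $\rho^*(\nu)$ exactly for $\nu>0$. We do not know whether it stays away from one as $\nu\to1/2$, since Theorem 4.2 covers only a subclass of the upright bodies. It is also open whether the bound of Theorem 4.1 holds for the spaces of section 5 with every number of layers.

## References

[1] Kučera, R., 2007, Minimizing quadratic functions with separable quadratic constraints. *Optimization Methods and Software*, **22**, 453–467.

[2] Panagiotopoulos, P.D., 1975, A nonlinear programming approach to the unilateral contact-, and friction-boundary value problem in the theory of elasticity. *Ingenieur-Archiv*, **44**, 421–432.

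[3] Haslinger, J., Dostál, Z. and Kučera, R., 2002, On a splitting type algorithm for the numerical realization of contact problems with Coulomb friction. *Computer Methods in Applied Mechanics and Engineering*, **191**, 2261–2281.

[4] Beck, A. and Tetruashvili, L., 2013, On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, **23**, 2037–2060.

[5] Both, J.W., 2022, On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces. *Optimization Letters*, **16**, 729–743.

[6] Axelsson, O. and Gustafsson, I., 1978, Iterative methods for the solution of the Navier equations of elasticity. *Computer Methods in Applied Mechanics and Engineering*, **15**, 241–258.

[7] Johnson, K.L., 1985, *Contact Mechanics* (Cambridge: Cambridge University Press).

[8] Kučera, R., 2008, Convergence rate of an optimization algorithm for minimizing quadratic functions with separable convex constraints. *SIAM Journal on Optimization*, **19**, 846–862.

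[9] Dostál, Z. and Kozubek, T., 2012, An optimal algorithm and superrelaxation for minimization of a quadratic function subject to separable convex constraints with applications. *Mathematical Programming*, **135**, 195–220.

[10] Nitsche, J.A., 1981, On Korn's second inequality. *RAIRO Analyse Numérique*, **15**, 237–248.

[11] Rellich, F., 1940, Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral. *Mathematische Zeitschrift*, **46**, 635–636.

[12] Morgenstern, D., 1959, Herleitung der Plattentheorie aus der dreidimensionalen Elastizitätstheorie. *Archive for Rational Mechanics and Analysis*, **4**, 145–152.

[13] Girault, V. and Raviart, P.-A., 1986, *Finite Element Methods for Navier–Stokes Equations* (Berlin: Springer).

[14] Timoshenko, S.P. and Goodier, J.N., 1970, *Theory of Elasticity*, 3rd edn (New York: McGraw-Hill).

[15] Young, D.M., 1971, *Iterative Solution of Large Linear Systems* (New York: Academic Press).
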